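# The Size of Counterexamples for Functional Dependencies and Unary Marginal Distribution Equivalences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rows a finite probabilistic team needs in order to refute an implication between functional dependencies, unary marginal identities, and unary marginal distribution equivalences. This implication problem is in polynomial time, but it does not have counterexamples of polynomial size. With $n$ variables, the worst-case size of a smallest counterexample is $n^{(1/2+o(1))\sqrt n}$. The same holds for the classical finite implication problem for functional and unary inclusion dependencies on one relation. If the distribution is required to be uniform, the worst case for the probabilistic class rises to $3^{n/3}$, up to a polynomial factor. The only functional dependencies used in the lower bounds are unary ones and binary keys. When all functional dependencies among the premises are unary, $n+2$ weighted rows suffice.

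## 1 Introduction

When a constraint does not follow from a set of other constraints, the most direct explanation is a table that satisfies the set and violates the constraint. For functional dependencies (FDs), two rows are always enough [13]. In this paper, we ask how many rows are needed when FDs are combined with two atoms of probabilistic team semantics [6, 8]. The unary marginal identity (UMI) $x\approx y$ requires $x$ and $y$ to have the same distribution. The unary marginal distribution equivalence (UMDE) $x\approx^*y$ requires this up to a renaming of values. All tables in this paper are finite, and we consider one table at a time.

Hirvonen [10] axiomatized the implication problem for FDs+UMIs+UMDEs, constructed Armstrong relations for it, and showed that it is in polynomial time. These results parallel those of Cosmadakis, Kanellakis, and Vardi [4] for FDs and unary inclusion dependencies (UINDs), a class for which finite and unrestricted implication differ [3]. Related completeness theorems are known for semiring annotations [11] and in the presence of independence atoms [9]. In the construction of [10], rows are repeated until the columns have matching distributions. It is natural to ask how much of this repetition is necessary, and whether nonuniform probabilities can replace it.

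We answer both questions. Let $N(n)$ be the worst-case size of a smallest counterexample for FDs+UMIs+UMDEs over $n$ variables. Let $N_{\mathrm{unif}}(n)$ be the same quantity when the counterexample must be uniform, and $N_{\subseteq}(n)$ the corresponding quantity for FDs+UINDs. We show that for all sufficiently large $n$,
$$
\Big(\frac{\sqrt n}{\ln^4 n}\Big)^{\sqrt n}\le N(n),\,N_\subseteq(n)\le(42\sqrt n)^{\sqrt n+3}
\qquad\text{and}\qquad
\frac{3^{n/3}}{n^3}\le N_{\mathrm{unif}}(n)\le 3^{n/3}+1 .
$$
Thus uniform distributions refute every invalid implication, but they can need exponentially many times more rows than general distributions do.

The upper bounds are proved in Section 3, where we also show that $n+2$ rows suffice if the FDs among the premises are unary. The lower bounds are proved in Section 4. They all come from one family of premises, whose FDs are unary FDs and binary keys. Section 5 applies the results to Armstrong relations.

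The closest earlier work on size concerns Armstrong relations, which can be exponentially large already for FDs alone [2]. There the reason is that exponentially many FDs must be violated at once. Here only one atom has to be violated, and the size is forced by the premises. We are not aware of an earlier superpolynomial lower bound, or a subexponential upper bound, on counterexamples for either of our two classes.

Several of our tools are known. The tables of Section 3.3, and the idea of treating the variables layer by layer, come from the completeness proofs in [4, 10]. Tables in which each variable sees some of the coordinates of a product set are a standard way of satisfying FDs with many rows and few values; see [7] and the related construction in [1]. Entropy has long been used to reason about FDs [12]. The new ingredients are a way of balancing weighted columns with few rows, and a lower bound that applies an entropy inequality to subtables of all sizes.

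## 2 Preliminaries

Let $D$ be a set of $n$ variables. A *team* $X$ is a nonempty finite set of assignments on $D$, called *rows*. A *probabilistic team* is a function $\mathbb X\colon X\to(0,1]$ whose values sum to 1. Its *size* is $|X|$, and it is *uniform* if it is a constant function. For $S\subseteq X$, we write $S(x)=\{s(x)\mid s\in S\}$. The atoms have the following semantics.

1. $\mathbb X\models\bar x\to\bar y$ iff any two rows that agree on the tuple $\bar x$ agree on $\bar y$. The tuple $\bar x$ may be empty. This FD is written $=\!(\bar x,\bar y)$ in [10].
2. $\mathbb X\models x\subseteq y$ iff $X(x)\subseteq X(y)$.
3. $\mathbb X\models x\approx y$ iff every value has the same marginal probability for $x$ as for $y$.
4. $\mathbb X\models x\approx^*y$ iff some bijection $X(x)\to X(y)$ preserves marginal probabilities.

We write $\mathrm{key}(\bar x)$ for the FD stating that $\bar x$ determines all of $D$. FDs and UINDs depend only on $X$, and not on the probabilities. A *counterexample* to a pair $(\Sigma,\sigma)$ is a probabilistic team that satisfies every atom of $\Sigma$ and violates the atom $\sigma$. We write $\Sigma\models\sigma$ if there is none.

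**Definition 2.1.** $N(n)$ is the least number such that, whenever $\Sigma\cup\{\sigma\}$ is a set of FDs, UMIs, and UMDEs over at most $n$ variables and $\Sigma\not\models\sigma$, there is a counterexample of size at most $N(n)$. We define $N_{\mathrm{unif}}(n)$ in the same way with uniform counterexamples, and $N_\subseteq(n)$ in the same way with sets of FDs and UINDs.

**Example 2.2.** Let $\Sigma=\{x\approx y\}$ and let $\sigma$ be $x\to y$. The uniform team with rows $00$, $01$, $10$ is a counterexample. Two rows do not suffice, since two rows that violate $\sigma$ make $x$ constant and $y$ nonconstant.

A *weighted table* is a finite list of rows with positive weights. It determines a probabilistic team by merging equal rows, adding their weights, and normalizing. This does not increase the number of rows, and it changes neither the FDs nor the normalized marginals.

The *agree set* of two rows is the set of variables on which they coincide. An FD $\bar x\to\bar y$ holds iff every agree set that contains the variables of $\bar x$ contains those of $\bar y$.

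We write $H$ for Shannon entropy with natural logarithms. We use the chain rule, the bound $H(x)\le\ln|X(x)|$, and the inequality $H(u\mid\bar x)\le H(u\mid\bar y)$, valid when $\bar x\to\bar y$ holds [5].

## 3 Upper bounds

Throughout this section, we fix a probabilistic team $\mathbb Y$, which should be thought of as a counterexample of unknown size. A set $A\subseteq D$ is *closed* if, for every FD true in $Y$, it contains the right side whenever it contains the left side. Intersections of closed sets are closed. A table satisfies all FDs of $Y$ iff its agree sets are closed.

The least closed set is the set $K$ of variables that are constant in $Y$. The least closed set containing $x$ is $x^+=\{y\mid Y\models x\to y\}$.

### 3.1 Layers and balanced teams

A *fine layering* is the partition of $D\setminus K$ into the classes of $\approx^*$ in $\mathbb Y$. The *coarse layering* is the partition of $D\setminus K$ according to the number $|Y(x)|$. In both cases, we list the *layers* as $L_1,\dots,L_h$ in an order in which $|Y(x)|$ does not increase.

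If $Y\models x\to y$, then $|Y(y)|\le|Y(x)|$. In the case of equality, the function from $Y(x)$ to $Y(y)$ is a bijection, so $y\to x$ and $x\approx^*y$ hold in $\mathbb Y$. Hence both kinds of layering satisfy:
$$
\text{if }x\in L_a\text{ and }y\in x^+\setminus K,\text{ then $y$ is in a later layer, or }y\in L_a\text{ and }y^+=x^+.\tag{1}
$$
From each class of variables in $D\setminus K$ with the same set $x^+$, choose one *representative*. List the representatives layer by layer as $y_1,\dots,y_r$.

**Definition 3.1.** A probabilistic team $\mathbb X$ is *balanced* for a layering if the following hold:

- (B1) $X$ satisfies every FD true in $Y$.
- (B2) $\mathbb X\models x\approx^*y$ whenever $x$ and $y$ are in the same layer.
- (B3) $|X(x)|\ge2$ for all $x\notin K$, and $|X(x)|>|X(y)|$ whenever $x$ is in an earlier layer than $y$.

By a *renaming* we mean an injective change of values in each column separately. It does not affect FDs, UMDEs, or the size.

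**Lemma 3.2.** *Let $\mathbb X$ be balanced.*

*(i) If the layering is fine, some renaming of $\mathbb X$ satisfies exactly the same UMIs and UMDEs as $\mathbb Y$.*

*(ii) If the layering is coarse, some renaming of $\mathbb X$ satisfies all UINDs true in $Y$. It can be chosen to violate any one given UIND that is false in $Y$.*

*Proof.* The variables of $K$ are constant in $X$ by (B1). First rename the values of each column $x$ as $1,\dots,|X(x)|$, in order of nonincreasing probability.

(i) By (B2) and (B3), $x\approx^*y$ holds in $\mathbb X$ iff $x$ and $y$ are in the same layer or both in $K$. This is the case iff it holds in $\mathbb Y$. After the first renaming, such variables have identical distributions. Now replace the value $t$ in column $x$ by $(t,[x])$, where $[x]$ is the class of $x$ under $\approx$ in $\mathbb Y$. Then $x\approx y$ holds iff $[x]=[y]$.

(ii) The numbers $|X(x)|$ and $|X(y)|$ compare in the same way as $|Y(x)|$ and $|Y(y)|$. So after the first renaming, all UINDs of $Y$ hold. Suppose that $u\subseteq v$ fails in $Y$, and choose $c\in Y(u)\setminus Y(v)$. In every column $x$ with $c\in Y(x)$, replace the largest value by 0. Then $u\subseteq v$ fails.

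A UIND $x\subseteq y$ of $Y$ clearly survives if both of its columns were changed or neither was. The only other possibility is $c\in Y(y)\setminus Y(x)$. Then $|Y(x)|<|Y(y)|$, so $|X(x)|<|X(y)|$, and the UIND survives as well. ∎

To shrink a counterexample $\mathbb Y$ to $(\Sigma,\sigma)$, it therefore suffices to find a small balanced team, which must also violate $\sigma$ if $\sigma$ is an FD.

### 3.2 A small balanced team

We will add one block of rows for each representative. The block of $y_j$ has about twice as many rows as $y_j$ has values in the blocks of earlier layers. We therefore arrange that the variables treated soon after $y_j$ take few values in its block. Variables treated much later need no such help, because the block is by then negligible. The next lemma supplies the parameters.

Put $Q=42\sqrt n$ and $F(n)=Q^{\sqrt n+3}$.

**Lemma 3.3.** *There are nonnegative integers $e_j$ for $1\le j\le n$, and $b_{ji}$ for $1\le j<i\le n$, such that for all $i$ and $j$,*
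$$
\text{(a) }\ 2^{e_j}\le Q^{\sqrt n+1},\qquad
\text{(b) }\ \sum_{i>j}b_{ji}\le e_j,\qquad
\text{(c) }\ 1+2\sum_{j<i}2^{e_j-b_{ji}}\le2^{e_i}.
$$

*Proof.* Let $\gamma=\log_2Q$, and define
$$
e_j=\lfloor\gamma(\sqrt j+1)\rfloor,\qquad b_{ji}=\lfloor\gamma\max\{0,\sqrt j+1-\sqrt i\}\rfloor .
$$
Part (a) is immediate. The sum in (b) is an integer, and it is at most
$$
\gamma\int_j^{(\sqrt j+1)^2}(\sqrt j+1-\sqrt t)\,dt=\gamma\big(\sqrt j+\tfrac13\big).
$$
Hence it is at most $e_j$.

For (c), note that $2^{e_j-b_{ji}}\le2Q^{\min\{\sqrt j+1,\sqrt i\}}$. If $\sqrt j>\sqrt i-2$, then $i-j<4\sqrt n$. These indices $j$ thus contribute at most $8\sqrt n\,Q^{\sqrt i}$ to the sum. The other indices contribute at most $2nQ^{\sqrt i-1}\le2\sqrt n\,Q^{\sqrt i}$. So the left side of (c) is at most $21\sqrt n\,Q^{\sqrt i}=\frac12Q^{\sqrt i+1}\le2^{e_i}$. ∎

**Definition 3.4.** Let $Z$ be a team that satisfies all FDs of $Y$, and put $M=|Z|+1$. We build a weighted table from blocks $B_0,B_1,\dots,B_r$. Each variable of $K$ keeps its value from $Z$ in every row. For each other variable, different blocks use disjoint sets of values.

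The block $B_0$ consists of the rows of $Z$ and one further row with new values outside $K$. All its rows have weight 1.

We then process the layers in order. When we reach $L_a$, let $T_a$ be the table built so far and $W_a$ its total weight. For each representative $y_j\in L_a$, construct $B_j$ from this same table $T_a$ as follows.

1. Let $w_1,\dots,w_v$ be the marginal weights of the values of $y_j$ in $T_a$. The extra row of $B_0$ ensures that $v\ge2$. Put $u_t=w_1+\dots+w_t$.
2. Choose distinct points $g_2,\dots,g_v\in\{1,\dots,M\}\times\{0,1\}^{e_j}$. For each $2\le t\le v$, the block has two rows. They have the *addresses* $(g_t,0)$ and $(g_t,1)$ and the weights $u_{t-1}$ and $w_t$, respectively.
3. Give each of the $e_j+2$ coordinates of an address a *label*. The last coordinate gets the label $y_j^+$. For each representative $y_i$ in a layer after $L_a$, reserve $b_{ji}$ of the $e_j$ middle coordinates and label them $y_i^+$. There are enough coordinates by Lemma 3.3(b). All remaining coordinates get the label $K$.
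4. The value of a variable $x\notin K$ in a row of $B_j$ consists of the tag $j$ and those coordinates of the address whose label does not contain $x$.

We have to check that there are enough points in step 2. Consider a representative $y_i\in L_a$. It has at most $M$ values in $B_0$. In any other block $B_j$ of $T_a$, it ignores at least $b_{ji}$ binary coordinates, so it has at most $2M\cdot2^{e_j-b_{ji}}$ values there. By Lemma 3.3(c), it has at most $M2^{e_i}$ values in $T_a$, as required.

**Example 3.5.** Suppose that $y_j$ has the marginal weights $2,1,1$ in $T_a$. Then $B_j$ has two pairs of rows, with weights $(2,1)$ and $(3,1)$. The variable $y_j$ merges each pair, so its marginal weights in $T_a$ and $B_j$ together are $2,1,1,3,4$. These are the row weights of $B_j$ together with $W_a=4$.

**Lemma 3.6.** *For either kind of layering, the probabilistic team $\mathbb X$ determined by Definition 3.4 is balanced. Moreover, $Z\subseteq X$ and $|X|\le\frac12|Z|F(n)$.*

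*Proof.* Two rows from different blocks have the agree set $K$. Two rows of $B_0$ have either an agree set of $Z$ or the agree set $K$. For two rows of a block $B_j$ with $j\ge1$, the agree set is the intersection of the labels of the coordinates in which their addresses differ. All these sets are closed, so (B1) holds.

Let $x\in L_a$, and let $y_j$ be its representative. We compute the multiset of marginal weights of $x$. Write $R_i$ for the multiset of row weights of $B_i$.

In $T_a$, the variables $x$ and $y_j$ determine each other, so $x$ has the marginal weights $w_1,\dots,w_v$. In $B_j$, by (1), the variable $x$ ignores the last coordinate and no other. Its marginal weights there are $u_{t-1}+w_t=u_t$ for $2\le t\le v$. Since $w_1=u_1$ and $u_v=W_a$, these two lists together form the multiset
$$
\{\!\{u_1,\dots,u_{v-1},w_2,\dots,w_v,W_a\}\!\}=R_j\uplus\{\!\{W_a\}\!\}.
$$
Every remaining block $B_i$ belongs to a representative $y_i\ne y_j$ in $L_a$ or in a later layer. By (1), no label of such a block contains $x$. So $x$ separates its rows, and the block contributes $R_i$. In total, the marginal weights of $x$ form the multiset
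$$
\{\!\{W_a\}\!\}\uplus\biguplus_{y_i\in L_a\cup\dots\cup L_h}R_i .
$$
This depends only on $a$, which gives (B2). Every $R_i$ is nonempty, which gives (B3).

Finally, by Lemma 3.3(a), the number of rows is at most
$$
M\big(1+2nQ^{\sqrt n+1}\big)\le6n|Z|Q^{\sqrt n+1}\le\tfrac12|Z|F(n).\qquad∎
$$

**Theorem 3.7.** *For all $n\ge1$, both $N(n)$ and $N_\subseteq(n)$ are at most $(42\sqrt n)^{\sqrt n+3}$.*

*Proof.* Let $\mathbb Y$ be a counterexample to $(\Sigma,\sigma)$. If $\sigma$ is an FD, let $Z$ consist of two rows of $Y$ that violate it. Otherwise, let $Z$ consist of any one row of $Y$. Apply Lemmas 3.6 and 3.2, with a fine layering for FDs+UMIs+UMDEs and the coarse layering for FDs+UINDs. ∎

The saving in rows is not paid for by long weights. Every row added for $L_a$ has an integer weight of at most $W_a$. In the proof above we thus have $W_{a+1}\le(F(n)+1)W_a$, and all weights have polynomially many bits.

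### 3.3 Uniform teams and unary FDs

Given a list $A_1,\dots,A_T$ of subsets of $D$, its *star table* has rows $s_0,\dots,s_T$, each of weight 1. The row $s_0$ is zero everywhere, and for $t\ge1$ the row $s_t$ is zero exactly on $A_t$. The other positions of each column are filled with $1,2,3,\dots$ from top to bottom.

Let $c(x)$ be the number of indices $t$ with $x\in A_t$. The following properties are immediate.

- The agree sets of pairs of rows are the sets $A_t$ and their pairwise intersections.
- The variable $x$ has $T+1-c(x)$ values, and $x\approx y$ holds if $c(x)=c(y)$.
- If no $A_t$ equals $D$, then the rows are distinct, so the resulting team is uniform.

**Theorem 3.8.** *For all $n\ge1$, $N_{\mathrm{unif}}(n)\le3^{n/3}+1$.*

*Proof.* Let $\mathbb Y$ be a counterexample to $(\Sigma,\sigma)$. If $\sigma$ is a UMI, then the single row that maps each variable to its $\approx$-class in $\mathbb Y$ is a counterexample.

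Otherwise, take a fine layering and begin a list with one closed set $A_1\ne D$. If $\sigma$ is an FD, let $A_1$ be the agree set of two rows of $Y$ that violate it. If $\sigma$ is $u\approx^*v$, we may assume that $u\notin K$ and that $v$ is in $K$ or in a later layer than $u$. In this case let $A_1=v^+$.

Process the layers in order. At $L_a$, let $c_a$ be the current maximum of $c$ on $L_a$, and append $c_a-c(y)$ copies of $y^+$ for each representative $y\in L_a$. All sets on the list are closed, so $c(x)$ depends only on $x^+$. By (1), this step makes $c$ constant on $L_a$ and leaves it unchanged on earlier layers. If $y^+=D$, then $y$ is the only representative of its layer, so $D$ is never appended.

The star table of the final list is therefore a uniform team that satisfies all FDs, UMIs, and UMDEs of $\mathbb Y$. If $\sigma$ is an FD, the rows $s_0$ and $s_1$ violate it. If $\sigma$ is $u\approx^*v$, then $A_1$ is disjoint from the layer of $u$ and from all earlier layers. Nothing is appended at those layers, so $c(u)=0<c(v)$ at the end, and $\sigma$ fails.

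In each layer, at least one representative needs no copies. So the step at $L_a$ multiplies the length of the list by at most $|L_a|$. Since $\ell\le3^{\ell/3}$ for every positive integer $\ell$, the final length is at most $\prod_a|L_a|\le3^{n/3}$. ∎

**Proposition 3.9.** *Let $\Sigma\cup\{\sigma\}$ be a set of FDs+UMIs+UMDEs, or of FDs+UINDs, over $n$ variables. Suppose that every FD in $\Sigma$ has at most one variable on its left side. If $\Sigma\not\models\sigma$, then there is a counterexample of size at most $n+2$.*

*Proof.* Let $\mathbb Y$ be a counterexample, with a layering chosen as in Theorem 3.7. If $\sigma$ is an FD, let $C$ be the agree set of two rows that violate it. Otherwise let $C=K$. Take the star table of the list consisting of $C$ and the $h$ sets
$$
(L_a\setminus C)\cup L_{a+1}\cup\dots\cup L_h\cup K,\qquad1\le a\le h.
$$
Each set on the list contains $K$. By (1) and the closedness of $C$, it also contains $x^+$ whenever it contains $x$. So the FDs of $\Sigma$ hold, and the variables of $K$ are constant. If $\sigma$ is an FD, it fails.

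For $x\in L_a$ we have $c(x)=a$, so (B2) and (B3) hold. The proof of Lemma 3.2 uses (B1) only for the constancy of $K$. It therefore gives a counterexample with at most $h+2\le n+2$ rows. ∎

## 4 Lower bounds

### 4.1 A family of invalid implications

**Definition 4.1.** Let $m,k,q$ be positive integers. We use the $m+1+mk+kq$ variables
$$
x_0,\dots,x_m,\qquad y_1,\dots,y_{mk},\qquad z_1,\dots,z_{kq}.
$$
For $1\le i\le m$, the indices of *stage* $i$ are $J_i=\{(i-1)k+1,\dots,ik\}$. We write $z_{[l]}$ for the variable $z_t$ with $t\equiv l\pmod{kq}$. The set $\Delta$ contains the following FDs for every stage $i$ and every $l\in J_i$:

1. $x_{i-1}\to x_i$ and $y_l\to x_i$,
2. $y_l\to z_t$ for every $z_t\ne z_{[l]}$,
3. $\mathrm{key}(x_{i-1}y_l)$ and $\mathrm{key}(y_lz_{[l]})$.

Let $\Sigma^\approx=\Delta\cup\{y_l\approx x_{i-1}\mid1\le i\le m,\ l\in J_i\}$. Define $\Sigma^*$ and $\Sigma^\subseteq$ in the same way, using $y_l\approx^*x_{i-1}$ and $y_l\subseteq x_{i-1}$, respectively. Let $\sigma$ be $x_0\to y_1$.

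Informally, each $y_l$ of stage $i$ must repeat values as often as $x_{i-1}$ does, but on different pairs of rows. The variable $x_i$ inherits all of these repetitions. The variables $z_t$ limit how far nearby variables $y_l$ can share the work. They are reused periodically so that few of them are needed.

**Lemma 4.2.** *None of $\Sigma^\approx$, $\Sigma^*$, and $\Sigma^\subseteq$ implies $\sigma$.*

*Proof.* Form a list that contains $\{x_0,\dots,x_m\}$ once and, for each stage $i$ and each $l\in J_i$, contains $(k+1)^{i-1}$ copies of
$$
\{y_l,x_i,\dots,x_m\}\cup\{z_t\mid z_t\ne z_{[l]}\}.
$$
Each of these sets is closed under the unary FDs of $\Delta$ and contains none of its keys. So the star table satisfies $\Delta$. For $l\in J_i$,
$$
c(x_{i-1})=1+k\sum_{j=1}^{i-1}(k+1)^{j-1}=(k+1)^{i-1}=c(y_l).
$$
Hence $y_l\approx x_{i-1}$ holds, and so do the two weaker atoms. The first set of the list is an agree set that violates $\sigma$. ∎

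For a probabilistic team, let $d(x)=H(D)-H(x)$ be the entropy of the row given the value of $x$.

**Lemma 4.3.** *Suppose that a probabilistic team satisfies $\Delta$. Let $J\subseteq J_1\cup\dots\cup J_i$ be contained in at most $q$ consecutive stages. Then $\sum_{l\in J}d(y_l)\le d(x_i)$.*

*Proof.* Write $J=\{l_1,\dots,l_p\}$ and $v_t=z_{[l_t]}$. The indices lie among $kq$ consecutive integers, so the variables $v_t$ are distinct. Therefore $y_{l_t}$ determines $x_i,v_1,\dots,v_{t-1}$. Since $y_{l_t}v_t$ is a key,
$$
d(y_{l_t})=H(v_t\mid y_{l_t})\le H(v_t\mid x_iv_1\dots v_{t-1}).
$$
By the chain rule, the sum over $t$ is at most $H(v_1\dots v_p\mid x_i)\le d(x_i)$. ∎

### 4.2 Arbitrary distributions

Let $X$ be the team underlying a counterexample to $(\Sigma^\approx,\sigma)$, $(\Sigma^*,\sigma)$, or $(\Sigma^\subseteq,\sigma)$. In all three cases,
$$
|X(y_l)|\le|X(x_{i-1})|\quad\text{for }l\in J_i.\tag{2}
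$$
Put $r_i=|X|-|X(x_i)|$, and let $S_i$ be the set of rows that share their value of $x_i$ with another row. Since $\sigma$ fails and $x_{i-1}\to x_i$ holds,
$$
1\le r_0\le\dots\le r_m<|X|,\qquad S_0\subseteq\dots\subseteq S_m,\qquad|S_i|\ge r_i .
$$

**Lemma 4.4.** *For $l\in J_i$, we have $1\le|S_{i-1}(y_l)|\le2(r_i-r_{i-1})$.*

*Proof.* The first inequality holds because $S_{i-1}$ is nonempty. For the second, partition $X$ into classes $C$ according to the value of $x_i$. As $y_l\to x_i$ holds, the sets $C(y_l)$ are disjoint. By (2),
$$
\sum_C\big(|C(y_l)|-1\big)=|X(y_l)|-|X(x_i)|\le r_i-r_{i-1}.
$$
If $C$ meets $S_{i-1}$, then it contains two rows that agree on $x_{i-1}$. They differ on $y_l$, because $x_{i-1}y_l$ is a key. For such a class, $|C(y_l)|\le2(|C(y_l)|-1)$. Summing over these classes proves the claim. ∎

So either $r_i$ grows quickly, or the variables of stage $i$ take few values on $S_{i-1}$. Lemma 4.3 limits how often the second alternative can occur on a set of rows of a given size. We now apply this limit to all sizes.

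**Lemma 4.5.** *Let $k=\lceil\ln n\rceil$, $q=\lceil n^{2/3}\rceil$, and $m=\lfloor(n-1-kq)/(k+1)\rfloor$. For all sufficiently large $n$, Definition 4.1 uses at most $n$ variables, and $|X|\ge(\sqrt n/\ln^4n)^{\sqrt n}$.*

*Proof.* The bound on the number of variables follows from the choice of $m$. We also have $km=n-O(n/\ln n)$. Put
$$
\Lambda=\ln|X|,\qquad\kappa=\tfrac12\ln n-3\ln\ln n,\qquad\lambda_i=\ln r_i,\qquad\rho_i=\lambda_i-\lambda_{i-1}.
$$
We may assume that $\Lambda\le\sqrt n\ln n$, since otherwise there is nothing to prove.

Call stage $i$ *slow* if $\rho_i\le e^{-\kappa-2}$, and *fast* otherwise. The numbers $\rho_i$ are nonnegative and sum to at most $\Lambda$. So there are at most $\Lambda e^{\kappa+2}=O(n/\ln^2n)$ fast stages, and the number $m'$ of slow stages satisfies
$$
km'=n-O(n/\ln n).\tag{3}
$$
We have $r_i-r_{i-1}=r_i(1-e^{-\rho_i})\le\rho_ir_i$. For a slow stage $i$ and $l\in J_i$, Lemma 4.4 thus gives
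$$
1\le|S_{i-1}(y_l)|\le e^{\lambda_i-\kappa-1}.\tag{4}
$$
In particular, $\lambda_i>\kappa$ for every slow stage $i$.

For $\tau\in[0,\Lambda]$, let $I(\tau)$ be the set of stages $i$ with $\tau\le\lambda_{i-1}$ and $\lambda_i\le\tau+\kappa$. This is an interval of stages. We claim that
$$
k\sum_{\substack{i\in I(\tau)\\ i\text{ slow}}}(1+\tau+\kappa-\lambda_i)\le\tau+1.\tag{5}
$$

To prove the claim, assume that $I(\tau)$ is nonempty, with least element $j$. Since $|S_{j-1}|\ge r_{j-1}\ge e^\tau$, we can choose $S\subseteq S_{j-1}$ with $|S|=\lceil e^\tau\rceil$. The uniform distribution on $S$ satisfies $\Delta$, because FDs are inherited by subsets of rows. We compute $d$ in this distribution.

On the one hand, $d(x_m)\le\ln|S|\le\tau+1$. On the other hand, let $i\in I(\tau)$ be slow and $l\in J_i$. Then $S\subseteq S_{i-1}$, and (4) gives
$$
d(y_l)\ge\ln|S|-\ln|S(y_l)|\ge1+\tau+\kappa-\lambda_i\ge1.
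$$
By Lemma 4.3, inequality (5) therefore holds with $I(\tau)$ replaced by any subinterval $I'$ of at most $q$ stages. In particular, $I'$ has at most $\Lambda+1$ slow stages. It has at most $\kappa e^{\kappa+2}$ fast stages, because the numbers $\rho_i$ with $i\in I(\tau)$ sum to at most $\kappa$. Thus $|I'|=O(\sqrt n\ln n)$, which is less than $q$ for large $n$. It follows that $I(\tau)$ has no subinterval of exactly $q$ stages. So we may take $I'=I(\tau)$, and (5) is proved.

Now integrate (5) over $0\le\tau\le\Lambda$. A slow stage $i$ belongs to $I(\tau)$ exactly when $\lambda_i-\kappa\le\tau\le\lambda_{i-1}$. This range lies within $[0,\Lambda]$ and has length $\kappa-\rho_i\ge\kappa-1$. On it, the summand starts at 1 and grows with slope 1, so its integral is at least $(\kappa-1)^2/2$. Hence
$$
km'\,\frac{(\kappa-1)^2}{2}\le\frac{(\Lambda+1)^2}{2}.
$$
Together with (3), this gives
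$$
\Lambda\ge(\kappa-1)\sqrt{km'}-1=\sqrt n\,\big(\tfrac12\ln n-3\ln\ln n-O(1)\big).
$$
For large $n$, this is at least $\sqrt n\,(\frac12\ln n-4\ln\ln n)$. ∎

Combining Theorem 3.7 with Lemmas 4.2 and 4.5 yields our main theorem.

**Theorem 4.6.** *For all sufficiently large $n$, both $N(n)$ and $N_\subseteq(n)$ lie between $(\sqrt n/\ln^4n)^{\sqrt n}$ and $(42\sqrt n)^{\sqrt n+3}$. In particular, both are $n^{(1/2+o(1))\sqrt n}$. The lower bound holds already for premises consisting of unary FDs, binary keys, and atoms of any one of the types UMI, UMDE, and UIND.*

### 4.3 Uniform distributions

The previous argument used only the numbers of values. A UMDE also forces two entropies to be equal, and this forces some probability to be exponentially small.

**Lemma 4.7.** *Let $k=2$, $q=\lceil\log_2n\rceil$, and $m=\lfloor(n-1-2q)/3\rfloor$. For all sufficiently large $n$, Definition 4.1 uses at most $n$ variables, and every counterexample $\mathbb X$ to $(\Sigma^*,\sigma)$ or $(\Sigma^\approx,\sigma)$ has a row of probability at most $n^33^{-n/3}$.*

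*Proof.* The number of variables is $3m+1+2q\le n$. For $l\in J_i$, the atom $y_l\approx^*x_{i-1}$ gives $d(y_l)=d(x_{i-1})$. Applying Lemma 4.3 to the last $\min\{i,q\}$ stages up to stage $i$, we get
$$
d(x_i)\ge2\sum_{j=\max\{0,i-q\}}^{i-1}d(x_j).
$$
Define $f_j=0$ for $j<0$, $f_0=1$, and $f_i=2(f_{i-1}+\dots+f_{i-q})$ for $i\ge1$. By induction, $d(x_i)\ge f_i\,d(x_0)$.

Since $f_j\ge2f_{j-1}$ for all $j$, we have $f_{i-1-q}\le2^{-q}f_{i-1}\le f_{i-1}/n$. For $i\ge2$, it follows that
$$
f_i=3f_{i-1}-2f_{i-1-q}\ge3(1-1/n)f_{i-1}.
$$
As $f_1=2$ and $m\le n/3$, we obtain $f_m\ge2\cdot3^{m-1}(1-m/n)\ge3^{m-1}$.

Let $\mu$ be the least probability of a row. Then $d(x_m)\le H(D)\le\ln(1/\mu)$. Moreover,
$$
d(x_0)=\sum_{s\in X}\mathbb X(s)\ln\frac{\Pr[x_0=s(x_0)]}{\mathbb X(s)}\ge\mu\ln2 .
$$
Indeed, all terms are nonnegative, and the lighter of two rows violating $\sigma$ contributes at least $\mu\ln2$. Since $\frac23\log_23<\frac32$, we conclude that for large $n$,
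$$
\frac1\mu\log_2\frac1\mu\ge3^{m-1}\ge\frac{3^{n/3}}{n^{3/2}} .
$$
If $1/\mu$ were less than $3^{n/3}/n^3$, the left side would be less than $3^{n/3}/n^2$, which is impossible. ∎

Every row of a uniform team has probability $1/|X|$. Hence Lemmas 4.2 and 4.7, together with Theorem 3.8, give the following.

**Theorem 4.8.** *For all sufficiently large $n$, $\;3^{n/3}/n^3\le N_{\mathrm{unif}}(n)\le3^{n/3}+1$.*

Hirvonen [10] showed that FD+UMI implication can be simulated by replacing each UMI with two UINDs. For the set $\Sigma^\approx$ of Lemma 4.7, the simulating instance has a counterexample with at most $F(n)$ rows, by Theorem 3.7. So does $\Sigma^\approx$ itself, but for large $n$ only with a nonuniform distribution.

## 5 The size of Armstrong relations

Let $\Sigma$ be a set of FDs, UMIs, and UMDEs over $D$. An *Armstrong team* for $\Sigma$ is a probabilistic team that satisfies exactly those FDs, UMIs, and UMDEs over $D$ that $\Sigma$ implies. We use the result of Hirvonen [10, Section 3.2] that every such set has an Armstrong team.

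Let $\mathrm{arm}(\Sigma)$ be the least size of an Armstrong team for $\Sigma$, with arbitrary probabilities allowed. Let $\mathrm{arm}_{\mathrm{FD}}(\Sigma)$ be the least size of a team that satisfies exactly the FDs implied by $\Sigma$. The latter is the classical quantity studied in [2]. The ratio of the two measures the cost of the marginal atoms.

**Theorem 5.1.** *Every set $\Sigma$ of FDs, UMIs, and UMDEs over $n$ variables satisfies*
$$
\mathrm{arm}_{\mathrm{FD}}(\Sigma)\le\mathrm{arm}(\Sigma)\le F(n)\cdot\mathrm{arm}_{\mathrm{FD}}(\Sigma).
$$
*For all sufficiently large $n$, some such set over at most $n$ variables has $\mathrm{arm}_{\mathrm{FD}}(\Sigma)\le n$ and $\mathrm{arm}(\Sigma)\ge(\sqrt n/\ln^4n)^{\sqrt n}$. Thus the worst-case ratio is $n^{(1/2+o(1))\sqrt n}$.*

*Proof.* The first inequality is clear. For the second, let $\mathbb Y$ be an Armstrong team for $\Sigma$, and let $Z$ be a smallest team with the same FDs. Apply Lemma 3.6 with a fine layering. The resulting team satisfies all FDs of $Y$, and no others because it contains $Z$. Lemma 3.2(i) turns it into an Armstrong team.

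For the lower bound, take the star table of Lemma 4.2 with the parameters of Lemma 4.5. Let $\Sigma$ consist of all FDs, UMIs, and UMDEs true in it. Deleting repeated sets from the list does not change the family of agree sets, so $\mathrm{arm}_{\mathrm{FD}}(\Sigma)\le mk+2\le n$. Every Armstrong team for $\Sigma$ is a counterexample to $(\Sigma^\approx,\sigma)$, so Lemma 4.5 applies. ∎

## 6 Conclusion

We have shown that smallest counterexamples for FDs+UMIs+UMDEs, and for FDs+UINDs on one finite relation, have worst-case size $n^{(1/2+o(1))\sqrt n}$. For the first class, requiring a uniform distribution raises this to $3^{n/3}$, up to a polynomial factor. We leave the following questions open.

1. What is the order of $N(n)^{1/\sqrt n}$? Theorem 4.6 places it between $\sqrt n/\ln^4n$ and a constant multiple of $\sqrt n$.
2. What is the complexity of deciding, given $\Sigma$, $\sigma$, and a number $t$ in binary, whether there is a counterexample with at most $t$ rows?
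3. Can the smallest counterexample to an FD+UMI implication be superpolynomially larger than the smallest counterexample to its FD+UIND simulation? Our bounds compare only the worst cases of the two classes.

## References

[1] A. Amarilli and M. Benedikt. Finite open-world query answering with number restrictions. *ACM Transactions on Computational Logic* 21(4), 2020.

[2] C. Beeri, M. Dowd, R. Fagin, and R. Statman. On the structure of Armstrong relations for functional dependencies. *Journal of the ACM* 31(1), 1984.

[3] M. A. Casanova, R. Fagin, and C. H. Papadimitriou. Inclusion dependencies and their interaction with functional dependencies. *Journal of Computer and System Sciences* 28(1), 1984.

[4] S. S. Cosmadakis, P. C. Kanellakis, and M. Y. Vardi. Polynomial-time implication problems for unary inclusion dependencies. *Journal of the ACM* 37(1), 1990.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

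[6] A. Durand, M. Hannula, J. Kontinen, A. Meier, and J. Virtema. Probabilistic team semantics. In *FoIKS*, 2018. arXiv:1803.02180.

[7] G. Gottlob, S. T. Lee, G. Valiant, and P. Valiant. Size and treewidth bounds for conjunctive queries. *Journal of the ACM* 59(3), 2012.

[8] M. Hannula, Å. Hirvonen, J. Kontinen, V. Kulikov, and J. Virtema. Facets of distribution identities in probabilistic team semantics. In *JELIA*, 2019. arXiv:1812.05873.

[9] M. Hannula, J. Kontinen, and S. Link. On the interaction of functional and inclusion dependencies with independence atoms. arXiv:2101.02466, 2021.

[10] M. Hirvonen. The implication problem for functional dependencies and variants of marginal distribution equivalences. arXiv:2312.03579, 2023.

[11] M. Hirvonen. Implication problems over positive semirings. In *FoIKS*, 2026. Extended version: arXiv:2510.08112.

[12] T. T. Lee. An information-theoretic analysis of relational databases, Part I. *IEEE Transactions on Software Engineering* 13(10), 1987.

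[13] Y. Sagiv, C. Delobel, D. S. Parker, and R. Fagin. An equivalence between relational database dependencies and a fragment of propositional logic. *Journal of the ACM* 28(3), 1981.
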